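# A Quadratic Horizon for the Finitary Characterization of Tail-free Priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider $N$ exchangeable units, classified by nested partitions, the finest of which has $k$ cells. Bassetti and Bissiri showed that, under partitions tree distributions, the posterior law of the population frequencies at any level depends only on the sample as recorded at that level. Tail-free priors have the same property. This paper determines how far the implication can be reversed, for laws that are generated by a prior and give positive probability to every sample. If such a law has the property, it is within $6\exp(-cN/k^2)$, in total variation, of the law of $N$ observations from a tail-free prior, with $c>0$ an absolute constant. For large $N$ and $k$, the order of the exponent is optimal, already on a tree with two levels. On that tree, if $N\to\infty$ and $N=o(k^2)$, there are priors with strictly positive cell probabilities which have the property exactly, but whose sample laws are asymptotically singular to those of all tail-free priors and to all partitions tree distributions. On the dyadic tree, the same holds if $N\to\infty$ and $N=o(k^2/\log^{20}k)$.

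**Keywords and phrases.** Exchangeability, finitary Bayesian inference, moment matching, partitions tree distributions, polynomial approximation, predictive inference, tail-free priors.

## 1 Introduction

Under a tail-free prior, inference about the probabilities of a coarse classification can ignore the finer details of the data. This property underlies the consistency theorems of Freedman (1963) and Fabius (1964). When all cell probabilities are positive, it also characterizes tail-free priors; see Ghosal and van der Vaart (2017, Section 3.6).

Bassetti and Bissiri (2007), henceforth BB, replace the unobservable cell probabilities by the frequencies in a population of size $N$. Their Proposition 7.1 shows that partitions tree distributions have the corresponding finitary property, and they point out the analogy with tail-free priors. It is natural to ask whether the characterization survives as well. Suppose that a statistician has a prior, and judges fine details irrelevant for predicting coarse frequencies among the $N$ units that actually exist. Must her opinion about those units be close to that of someone with a tail-free prior?

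We assume that every sample has positive probability, and write $k$ for the number of cells. Our aims are (a) to prove that the answer is yes on every tree, with an exponentially small error, once $N$ is much larger than $k^2$, and (b) to construct priors showing that neither the order $k^2$ nor the order of the exponent can be improved in general. Proofs are collected in the Appendix.

## 2 Coarse Updating with a Finite Horizon

A *tree* is a sequence $\Pi=(\pi_0,\dots,\pi_m)$ of nested finite partitions of $\mathbb X$, with $\pi_0=\{\mathbb X\}$. Observations are recorded at the resolution of $\pi_m$, so we take $\mathbb X$ to be a set of $k$ points and $\pi_m$ its partition into singletons. The *descendants* of $C\in\pi_j$ are the cells of $\pi_{j+1}$ that it contains, and $h_C$ is their number.

Let $(\xi_1,\dots,\xi_N)$ be exchangeable, and put $\xi(n)=(\xi_1,\dots,\xi_n)$. Write $W_j(n)$ for the sequence of cells of $\pi_j$ containing $\xi_1,\dots,\xi_n$, and $\tilde N_j$ for the vector of cell counts of $W_j(N)$.

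**Condition 2.1.**

2.1.1. *Every point of $\mathbb X^N$ has positive probability.*

2.1.2. *For all $j\le m$ and $n\le N$, the conditional law of $\tilde N_j$ given $\xi(n)$ depends only on $W_j(n)$.*

Condition 2.1.2 is equation (7.1) of BB. Two families of laws are known to satisfy it.

The first consists of the *partitions tree distributions*. By equations (4.2) and (4.3) of BB, such a law is generated by independent exchangeable sequences $Y(C)$ of descendants, one for each cell $C$. The $i$-th observation falling in $C$ is sent to $Y_i(C)$, and the length of $Y(C)$ is the largest possible count of $C$.

The second arises from priors. A *prior* is the law of a random probability $\tilde p$ on $\mathbb X$, and its *sample law* is $\mathbb E\,\tilde p^{\otimes N}$. Write $\tilde p(B)=\tilde p(C)\theta_C(B)$ for the descendants $B$ of $C$, where $\theta_C$ is a probability vector. The prior is *tail-free* if these vectors can be chosen so that the families $(\theta_C)_{C\in\pi_j}$, $j<m$, are independent (Ferguson, 1974). Dependence within a level is unrestricted. Let $\mathcal T$ be the set of sample laws of tail-free priors.

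With $\|P-Q\|=\frac12\|P-Q\|_1$ denoting total variation distance, define

$$
\Delta_N(\Pi)=\sup_P\ \inf_{Q\in\mathcal T}\|P-Q\|,
$$

where $P$ ranges over the sample laws of priors for which Condition 2.1 holds. Let $\Delta(N,k)$ be the supremum of $\Delta_N(\Pi)$ over trees on at most $k$ points.

The closest earlier results concern conditional distributions. Condition 2.1.2 says that the passage from one level to the next is *no-signalling*: the refined classification of some units does not depend on the coarse classification of the others. Representation theorems under this hypothesis, imposed for every $N$, are given by Barrett and Leifer (2009) and Guo et al. (2023).

For finite $N$, Christandl and Toner (2009) extend the theorem of Diaconis and Freedman (1980) to no-signalling kernels. They approximate the kernel of $n$ out of $N$ units, with an error of order $kn^2/N$, or of order $n/N$ with a constant exponential in $k$. Brandão and Harrow (2017) remove the dependence on the number of coarse cells when the coarse data are independent, with a bound useful for $n\ll\sqrt N$. These results do not assume the existence of a prior, and they give no information when $n=N$. Bassetti (2011) does assume a prior, and compares its finitary and ordinary posteriors. We know of no earlier estimate of $\Delta_N(\Pi)$, which concerns the law of the entire population.

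## 3 Two Exact Converses

Two natural strengthenings of Condition 2.1.2 give exact answers at every horizon, by elementary arguments.

**Proposition 3.1.** *The sample law $P$ of a prior belongs to $\mathcal T$ in each of the following cases.*

(i) *All cell probabilities are almost surely positive and, for every $j$, the posterior law of $(\tilde p(C))_{C\in\pi_j}$ given $\xi(N)$ depends only on $W_j(N)$.*

(ii) *$P$ is a partitions tree distribution.*

Part (i) is the classical characterization, restricted to $N$ observations. It shows that the phenomena below come from replacing the parameter by the population frequencies. Part (ii) shows that they disappear if one assumes the hypothesis of BB's Proposition 7.1 in place of its conclusion.

## 4 Approximation by Tail-free Priors

**Proposition 4.1.** *There is an absolute constant $c_1>0$ such that, for every tree $\Pi$ on $k$ points and every $N$,*

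$$
\Delta_N(\Pi)\le 6\exp(-c_1N/k^2).
$$

The order $k^2$ arises as follows. Condition 2.1 provides one law for the splitting vectors of a level which gives the correct moments up to degree about $N/k$ in each coordinate. The likelihood of $N$ observations, on the other hand, is essentially a polynomial of degree $\sqrt N$ in each coordinate. The two degrees meet when $N$ is of order $k^2$. The polynomial approximation uses the spherical kernel method of Newman and Shapiro (1964); see also Fang and Fawzi (2021).

The existence of a prior cannot be dropped. For $m=1$ and $k=2$, Condition 2.1.2 is vacuous. An exchangeable law can then put almost all its mass on samples with exactly $\lfloor N/2\rfloor$ units in the first cell, an event to which every prior gives probability $O(N^{-1/2})$.

## 5 Priors Far from Every Tail-free Prior

*5.1. Lower bounds.* Let $k=2^m$ with $m\ge2$, and $\mathbb X=\{0,1\}^m$. In the *dyadic tree* $\Pi^{\rm dy}_m$, the partition $\pi_j$ records the first $j$ digits. The *two-level tree* $\Pi^{(2)}_m$ retains only $\pi_0,\pi_{m-1},\pi_m$. In the species sampling example of BB, it describes $k/2$ genera with two species each.

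**Proposition 5.1.** *There is an absolute constant $c_2$ such that, for $N\ge c_2$ and $k=2^m\ge c_2$,*

$$
\Delta_N(\Pi^{(2)}_m)\ge e^{-c_2(1+N/k^2)},\qquad
\Delta_N(\Pi^{\rm dy}_m)\ge k^{-4}e^{-c_2(1+N/k^2)} .
$$

Below the quadratic horizon, the distance approaches its largest possible value.

**Proposition 5.2.** *Let $N\to\infty$, and suppose that either*

(i) *the tree is $\Pi^{(2)}_m$ and $N/k^2\to0$, or*

(ii) *the tree is $\Pi^{\rm dy}_m$ and $N(\log k)^{20}/k^2\to0$.*

*Then there are priors, with almost surely positive cell probabilities, whose sample laws $P_N$ satisfy Condition 2.1 and*

$$
\inf_Q\|P_N-Q\|\to1 .
$$

*Here $Q$ ranges over $\mathcal T$ and over all partitions tree distributions on the given tree, whether infinitely extendible or not.*

Rounding $k$ down to a power of two in Proposition 5.1, and using Proposition 4.1, gives the following.

**Corollary 5.1.** *There is an absolute constant $c_3$ such that, for $N,k\ge c_3$,*

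$$
e^{-c_3(1+N/k^2)}\le\Delta(N,k)\le6e^{-c_1N/k^2}.
$$

*In particular, as $N,k\to\infty$, $\Delta(N,k)\to0$ if and only if $N/k^2\to\infty$.*

*5.2. Outline of the construction.* There are four ingredients.

1. We take a system of parity equations which is far from solvable, but admits consistent random solutions on all sets containing a small fixed fraction of the variables. Such systems are due to Grigoriev (2001) and Schoenebeck (2008).

2. The two values of a variable are represented by two laws for a splitting probability. These laws share their first $d$ moments, yet are distinguished by a number of observations of order $d^2$. This use of Markov's inequality follows Nisan and Szegedy (1994). Its combination with the first ingredient resembles the composition of dual witnesses in Shi and Zhu (2009) and Sherstov (2013).

3. At most $N/d$ cells receive more than $d$ units. For a suitable $d$ of order $1+N/k$, the first two ingredients therefore define a valid conditional law of the last digits given the coarse data. To obtain it from a single prior, we give very small random probabilities to most cells, in such a way that these probabilities nearly identify the counts of those cells.

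4. On the dyadic tree, the intermediate levels must also satisfy Condition 2.1.2. For Proposition 5.2(ii), this is arranged by routing the equations through a hypercube, using the paths of Valiant and Brebner (1981). Routing of constraints is a device from probabilistically checkable proofs (Polishchuk and Spielman, 1994).

## 6 Concluding Remarks and Future Work

For large populations, and uniformly over priors satisfying Condition 2.1.1, the finitary posterior property justifies a tail-free model precisely when the number of cells is $o(\sqrt N)$. A classification with $N^{2/3}$ cells is already too fine, even if it is dyadic.

On the dyadic tree our bounds locate the transition only up to a power of $\log k$, and its exact order remains open. We have not tried to optimize the constants. Finally, the priors constructed here give extremely small probabilities to most cells. It would be interesting to know the corresponding horizon when the coarse probabilities follow a prescribed Dirichlet law.

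## Appendix

Fix a prior whose sample law satisfies Condition 2.1.1, and a level $j<m$. Put $p=(\tilde p(C))_{C\in\pi_j}$ and $\theta=(\theta_C)_{C\in\pi_j}$. For a multi-index $a=(a_C)$ with $|a|=N$, set

$$
\mathbb E_af=\mathbb E[p^af(\theta)]/\mathbb E[p^a].
$$

A polynomial has *multidegree at most* $b$ if its degree in $\theta_C$ is at most $b_C$ for every $C$. If $w\in\pi_j^N$ has counts $a$, then

$$
P\big(W_{j+1}(N)\in\cdot\mid W_j(N)=w\big)=\mathbb E_aF_w,\qquad F_w(\theta)=\theta_{w_1}\otimes\dots\otimes\theta_{w_N}.\tag{A.1}
$$

For a tail-free prior, this kernel is $\mathbb EF_w$. The sequence $(W_j(N))_j$ is a Markov chain, since each term determines its predecessors.

**Lemma A.1.** *Condition 2.1.2 holds if and only if, for every $j<m$ and every polynomial $f$ of multidegree at most $b$, the value $\mathbb E_af$ is the same for all $a\ge b$ with $|a|=N$.*

**Proof.** Given $\xi(n)$, the remaining observations are exchangeable, so the conditional law of $\tilde N_j$ determines that of $W_j(N)$. Hence Condition 2.1.2 says that $\xi(n)$ and $W_j(N)$ are conditionally independent given $W_j(n)$, for all $j$ and $n$.

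This is equivalent to the same statement with $W_{j+1}(n)$ in place of $\xi(n)$. One implication is immediate. The other follows by downward induction on $j$: if the law of $\xi(n)$ given $W_{j+1}(N)$ is a function of $W_{j+1}(n)$, then its conditional expectation given $W_j(N)$ is a function of $W_j(n)$.

Let $W_j(n)$ and $W_j(N)$ have counts $b$ and $a$. The conditional probabilities of the values of $W_{j+1}(n)$ are the numbers $\mathbb E_af$, with $f$ a monomial of multidegree exactly $b$. Since each $\theta_C$ sums to one, these monomials span the polynomials of multidegree at most $b$. ∎

**Proof of Proposition 3.1.** In case (i), $p$ and $W_{j+1}(N)$ are conditionally independent given $W_j(N)$. Since $p^a>0$ almost surely, $\mathbb E[F_w\mid p]$ is almost surely equal to the kernel (A.1), which is therefore $\mathbb EF_w$. Making the levels independent, with unchanged marginal laws, thus preserves $P$.

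In case (ii), let $\mathbb E\tilde p(C)>0$. All $N$ observations can fall in $C$, and the law of $Y(C)$ is that of their descendants given this event. This is a mixture of i.i.d. laws, with $\theta_C$ drawn from the prior reweighted by $\tilde p(C)^N$. Drawing the $\theta_C$ independently from these laws reproduces $P$. ∎

**Lemma A.2.** *Let $c_0=(7e^9)^{-2}$. For integers $h\ge2$ and $n,d\ge1$, there is a vector-valued polynomial $G$ of degree at most $hd$ such that, for every probability vector $\theta$ on $h$ points,*

$$
\|\theta^{\otimes n}-G(\theta)\|_1\le \exp(1-c_0d^2/n).
$$

**Proof.** We may assume $d<n$. Let $x$ be a point of the unit sphere of $\mathbb R^{2h}$, and let $y$ be uniform on that sphere. The orthonormal polynomials of $t=\langle x,y\rangle$ are Gegenbauer polynomials of parameter $h-1$ (Szegő, 1975, Section 4.7). They satisfy $tP_j=\alpha_{j+1}P_{j+1}+\alpha_jP_{j-1}$, with $\alpha_j>0$ and

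$$
4\alpha_j^2=1-\frac{(h-1)(h-2)}{(j+h-1)(j+h-2)}\qquad(j\ge1).
$$

In particular $2\alpha_j\ge1-h^2/j^2$.

Put $D=hd$ and $M=\lfloor D/2\rfloor$. Let $u=\sum_{i=1}^Mu_iP_{D-M+i}$, where $(u_i)$ is the unit vector proportional to $(\sin\frac{\pi i}{M+1})$. Reweight the law of $y$ by the density $u(\langle x,y\rangle)^2$, and let $\rho$ be the angle between $x$ and $y$. Since $\sum u_iu_{i+1}=\cos\frac{\pi}{M+1}$ and $M+1\ge d$,

$$
\mathbb E\cos\rho\ge(1-4/d^2)\cos\tfrac{\pi}{M+1}\ge1-9/d^2 .
$$

The inequality $1-\cos\rho\ge2\rho^2/\pi^2$ now gives $\mathbb E\rho\le7/d$.

Define $\mathsf Sf(x)=\mathbb Ef(y)$ under this reweighted law. The operator $\mathsf S$ commutes with orthogonal maps, and its range consists of polynomials of degree at most $2D$. Moreover $\mathsf Sf(x)=\mathbb Ef(e^{\rho J}x)$, where $J$ is a Haar-random conjugate of a fixed orthogonal skew-symmetric matrix, independent of $\rho$. Indeed, $e^{\rho J}x=x\cos\rho+Jx\sin\rho$, and $Jx$ is a uniform unit vector orthogonal to $x$.

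Set $\theta_i(x)=x_{2i-1}^2+x_{2i}^2$ and $F(x)=\theta(x)^{\otimes n}$. Let $r=\lfloor c_0d^2/n\rfloor\le n$. If $r=0$, take $G=0$. Otherwise, $F-(I-\mathsf S)^rF$ is a polynomial of degree at most $2D$, which can be taken even in every coordinate. Evaluating it at $(\sqrt{\theta_1},0,\sqrt{\theta_2},0,\dots)$ defines a polynomial $G(\theta)$ of degree at most $D$.

To bound the error, take independent copies $(\rho_i,J_i)$ and put $\Phi(z)=F(v)$, where $v=e^{z_rJ_r}\cdots e^{z_1J_1}x$. Then

$$
(\mathsf S-I)^rF(x)=\mathbb E\int_0^{\rho_1}\!\!\cdots\!\int_0^{\rho_r}\partial_1\cdots\partial_r\Phi(z)\,dz .
$$

The function $\Phi$ is entire. Suppose $\sum|\operatorname{Im}z_i|\le\tau:=\sqrt{r/n}\le1$. Then $\sum v_l^2=1$ and $|\operatorname{Im}v|\le e^\tau-1\le2\tau$. Hence $|v|^2=1+2|\operatorname{Im}v|^2\le1+8\tau^2$, and $\|\Phi(z)\|_1\le|v|^{2n}\le e^{8r}$.

Cauchy's formula, on polydiscs of radius $\tau/r$, bounds the mixed derivative at real points by $(e^8\sqrt{rn})^r$. The error is therefore at most $(7e^8\sqrt{rn}/d)^r\le e^{-r}$. ∎

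**Proof of Proposition 4.1.** Put $c_1=c_0/16$ and $y=c_1N/k^2$. We may assume $y\ge1$. Let $\kappa_j$ be the sum of $h_C$ over the cells $C\in\pi_j$ with $h_C\ge2$. Since $h_C\le2(h_C-1)$ for these cells, $\sum_j\kappa_j\le2k\le N$.

Fix a level with $\kappa_j>0$, and put $d=\lfloor N/\kappa_j\rfloor\ge N/(2\kappa_j)$. Choose $a^*$ with $|a^*|=N$ and $a_C^*\ge h_Cd$ whenever $h_C\ge2$. Give the splitting vectors of this level the law that they have under $\mathbb E_{a^*}$. Doing so independently at every level defines $Q\in\mathcal T$.

Let $w$ have counts $a$. Up to the order of the coordinates, $F_w=\bigotimes_C\theta_C^{\otimes a_C}$, and the factors with $h_C=1$ are constant. Replace every factor with $h_C\ge2$ and $a_C>h_Cd$ by its approximation from Lemma A.2. The resulting product $G$ has multidegree at most $\min(a,a^*)$, so $\mathbb E_aG=\mathbb E_{a^*}G$ by Lemma A.1.

A replaced factor has error $\eta_C\le e^{1-y/x_C}$, where $x_C=(a_C/N)(\kappa_j/2k)^2\le1$. For $y\ge1$ and $0<x\le1$, one has $e^{-y/x}\le xe^{-y}$. Hence $\sum_C\eta_C\le e^{1-y}\kappa_j/(2k)\le1$, and

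$$
\|\mathbb E_aF_w-\mathbb E_{a^*}F_w\|\le\sup_\theta\|F_w-G\|_1\le\prod_C(1+\eta_C)-1\le e^{1-y}\kappa_j/k .
$$

This bound is uniform in $w$. Coupling the two Markov chains level by level gives $\|P-Q\|\le2e^{1-y}\le6e^{-y}$. ∎

We turn to the lower bounds. For $\ell\ge15$, put $K=2^\ell$ and $L=2^{-15}K$. The set of *variables* is $\mathcal V=\{1,\dots,5\}\times\{0,1\}^\ell$. For $s\in\{\pm1\}^{\mathcal V}$ and $A\subset\mathcal V$, write $s^A=\prod_{v\in A}s(v)$.

**Lemma A.3.** *There are $32K$ equations $s^{A_i}=\zeta_i$, with $\zeta_i=\pm1$ and distinct sets $A_i=\{(l,v_{i,l}):1\le l\le5\}$, having the following properties.*

(a) *Every $s$ violates at least a quarter of the equations.*

(b) *There is a signed measure $\sigma$ on $\{\pm1\}^{\mathcal V}$ whose marginal on any set $S$ of at most $L$ variables is a probability. Under that probability, all equations with $A_i\subset S$ hold almost surely.*

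(c) *For each $i$, the points $v_{i,1},\dots,v_{i,5}$ lie in a connected subgraph $\Gamma_i$ of the hypercube $\{0,1\}^\ell$, and each vertex belongs to at most $768(\ell+1)$ of these subgraphs.*

**Proof.** Choose the $v_{i,l}$ independently and uniformly. For a set $I$ of $j$ equations, let $A_I$ be the symmetric difference of the sets $A_i$, $i\in I$. Given the earlier choices, each of the $5j$ variables chosen is a repetition with probability at most $j/K$. If there are fewer than $2j$ repetitions, at least $j$ variables occur exactly once. Thus the property

$$
|A_I|\ge|I|\quad\text{whenever }|I|\le2L\tag{A.2}
$$

fails with probability at most

$$
\sum_{j=1}^{2L}\binom{32K}{j}2^{5j}(j/K)^{2j}\le\sum_{j\ge1}(e/16)^j<1/3 .
$$

Note that (A.2) makes the $A_i$ distinct.

Let $\Gamma_i$ be the union of the four paths from $v_{i,1}$ to the other $v_{i,l}$, obtained by changing the digits from left to right. After any fixed number of digits has been treated, the current point is uniform. The number of subgraphs containing a given vertex is therefore binomial, with mean at most $128(\ell+1)$. It exceeds $768(\ell+1)$ with probability at most $(e/6)^{768(\ell+1)}$. By a union bound, we can fix a choice satisfying both (A.2) and (c).

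Now choose the signs $\zeta_i$ independently and uniformly. By Hoeffding's inequality, (a) fails with probability at most $2^{5K}e^{-4K}<1$. Fix signs satisfying (a).

Let $\sigma$ have density $\sum_{|I|\le L}\zeta_Is^{A_I}$ with respect to the uniform law, where $\zeta_I=\prod_{i\in I}\zeta_i$. By (A.2), it has total mass one, and $\int\zeta_is^{A_i}d\sigma=1$ for each $i$.

The marginal density on $S$ retains the terms with $A_I\subset S$. If $I$ and $I'$ index two such terms, (A.2) gives $|I\triangle I'|\le|S|\le L$. The retained indices thus form a group under symmetric difference, on which $I\mapsto\zeta_Is^{A_I}$ is a character. The sum of a character over a finite group is nonnegative, which proves (b). ∎

**Lemma A.4.** *Let $g:[0,1]\to[-1,1]$ be continuous, with $g(0)=1$. Let $d\ge1$ be an integer and $0<u\le1$. There are probabilities $\nu_+,\nu_-$, with the same finite support in $(0,1)$ and the same moments up to order $d$, such that*

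$$
\delta:=\int(1-g)\,d\nu_++\int(1+g)\,d\nu_-\le1+g(u)+5d^2u .
$$

**Proof.** Let $f$ be the best uniform approximation of $g$ of degree at most $d$, and write its error as $1-\gamma\le1$. Then $|f|\le2$, so Markov's inequality gives $|f'|\le2d^2\max|f|\le4d^2$. Since $f(0)\ge\gamma$ and $f(u)\le g(u)+1-\gamma$, we obtain $2\gamma\le1+g(u)+4d^2u$.

By Chebyshev's alternation theorem, there is a finitely supported signed measure, of total absolute mass two, which annihilates the polynomials of degree at most $d$ and integrates $g$ to $2(1-\gamma)$. Its positive and negative parts are probabilities with matching moments, and for them $\delta=2\gamma$.

Transport both by $\theta\mapsto\epsilon+(1-2\epsilon)\theta$, and then replace $\nu_\pm$ by $(1-\epsilon)\nu_\pm+\epsilon\nu_\mp$. The moments still match, and the supports are now equal and contained in $(0,1)$. For small $\epsilon$, the value of $\delta$ increases by at most $d^2u$. ∎

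Let $R$ be a power of two, and suppose that

$$
k=2RK,\qquad R\le L/2,\qquad d=\lceil2N/L\rceil .\tag{A.3}
$$

From now on, *cell* means a cell of the dyadic partition $\pi_{m-1}$, and *coarse data* means $W_{m-1}(N)$. Identify a cell with a pair $x=(r,v)$. Its *role* $r\in\{1,\dots,R\}$ is given by the first $\log_2R$ digits, and $v\in\{0,1\}^\ell$ by the others. Write $\theta_x$ for the conditional probability, in cell $x$, that the last digit is $1$.

A *design* consists of a labelling $\lambda$ of the cells by variables, and a random map $\omega$ from roles to $\{0,1\}^\ell$. Call it *levelwise* if the $\ell$ vectors $(\omega(r)_j)_{r\le R}$, $j\le\ell$, are independent. Given a design, and measures $\nu_\pm$ from Lemma A.4, define a law $P^\circ$ as follows.

1. Draw $\omega$, and put $U=\{(r,\omega(r)):r\le R\}$.
2. Draw $s$ on $\lambda(U)$ from the marginal of $\sigma$.
3. Draw $\theta_x$ from $\nu_{s(\lambda(x))}$, independently for $x\in U$.
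4. Draw $N$ observations independently, each in a uniform cell $x\in U$, with last digit $1$ with probability $\theta_x$.

**Lemma A.5.** *The law $P^\circ$ is a limit of sample laws of priors that have almost surely positive probabilities at all points of $\mathbb X$ and satisfy Condition 2.1 on $\Pi^{(2)}_m$. If the design is levelwise, these laws also satisfy Condition 2.1 on $\Pi^{\rm dy}_m$.*

**Proof.** *The coarse probabilities.* Let $\tau>1$ be large. Draw $\omega$, and give each role mass $1/R$. For every node $C=(r,v_1,\dots,v_{j-1})$, $1\le j\le\ell$, independently draw $X_C\in\{0,\dots,N\}$, with probabilities proportional to $\tau^{-X_C^2}$. Put

$$
\epsilon_C=\tau^{2(X_C-N)-1}\le1/\tau .
$$

Give the fraction $1-\epsilon_C$ of the mass of $C$ to its descendant with next digit $\omega(r)_j$, and the fraction $\epsilon_C$ to the other, which we call the *minor* descendant.

This defines positive cell probabilities $p=(p_x)$. As $\tau\to\infty$, they converge to the uniform law on $U$. If the design is levelwise, the splitting vectors constructed so far are independent across levels.

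*The last digit.* Condition on $\omega$. Let $\mathcal C$ be the set of multi-indices $c$ on the cells that vanish on $U$ and satisfy $|c|\le N$. For $c\in\mathcal C$, let $c^*_C$ be the total of $c$ below the minor descendant of $C$. The map $c\mapsto c^*$ is injective, since successive subtractions recover the total of $c$ below every node disjoint from $U$.

Let $M_{c,y}$ be the probability that $X=(X_C)$ equals $y$, after its law is reweighted by $p^c$. Apart from factors tending to one, $p^c$ equals $R^{-|c|}\prod_C\epsilon_C^{c^*_C}$. Thus $M_{c,y}$ is proportional to $(1+o(1))\,\tau^{-\sum_C(y_C-c^*_C)^2}$, and

$$
M_{c,c^*}\to1\qquad(\tau\to\infty).\tag{A.4}
$$

Put $H_c=U\cup\{x:c_x>d\}$, so that $|H_c|\le R+N/d\le L$. Define

$$
\Lambda=\int\bigotimes_x\nu_{s(\lambda(x))}\,\sigma(ds),\qquad
\mu_c=\int\bigotimes_{x\in H_c}\nu_{s(\lambda(x))}\otimes\bigotimes_{x\notin H_c}\nu_+\ \sigma(ds).
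$$

These measures live on the finite set $\Theta=(\operatorname{supp}\nu_+)^{\pi_{m-1}}$. By Lemma A.3(b), $\mu_c$ is a probability charging every point of $\Theta$. By moment matching, it agrees with $\Lambda$ on every polynomial whose degree in each $\theta_x$, $x\notin H_c$, is at most $d$.

We seek conditional laws $\varrho_y$ of $\theta$ given $X=y$ such that

$$
\sum_yM_{c,y}\,\varrho_y=\mu_c\qquad(c\in\mathcal C).\tag{A.5}
$$

Put $\varrho_y=\mu_0$ if $y$ is not of the form $c^*$. What remains is a square linear system whose matrix tends to the identity, by (A.4). For large $\tau$ it has a unique solution, and $\varrho_{c^*}\to\mu_c$. The solution is therefore positive for large $\tau$. Each $\varrho_{c^*}$ has mass one, by uniqueness, because $\sum_yM_{c,y}=1$. Since $\omega$ has finitely many values, this defines a prior for all large $\tau$.

*Verification.* Let $|a|=N$, and let $f$ have multidegree at most $a$. In $p^a$, substitute

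$$
p_{(r,\omega(r))}=\frac1R-\sum_{v\ne\omega(r)}p_{(r,v)} .
$$

This writes $p^a$ as a linear combination of monomials $p^c$, with $c\in\mathcal C$ and $c_x\ge a_x$ for $x\notin U$. For each such $c$, and each $x\notin H_c$, the degree of $f$ in $\theta_x$ is at most $a_x\le c_x\le d$. Hence (A.5) gives

$$
\mathbb E[p^cf(\theta)\mid\omega]=\mathbb E[p^c\mid\omega]\int f\,d\mu_c=\mathbb E[p^c\mid\omega]\int f\,d\Lambda .
$$

Recombining the monomials and averaging over $\omega$, we find $\mathbb E_af=\int f\,d\Lambda$, which does not depend on $a$.

This is the criterion of Lemma A.1 at the last level. At the root the criterion is vacuous, and for a levelwise design it holds at the intermediate dyadic levels by independence. Finally, the last kernel is $\int F_w\,d\Lambda$ for every large $\tau$. It agrees with that of $P^\circ$ on all coarse data possible under $P^\circ$. Convergence of the coarse laws thus gives convergence to $P^\circ$. ∎

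It remains to bound the distance from $P^\circ$ to a competing law $Q$. In both proofs below, $Q'$ denotes the law that generates the coarse data as $P^\circ$ does, and then uses the last kernel of $Q$.

**Proof of Proposition 5.1.** Take $R=8$, so that (A.3) can be met for large $k$. Put $\lambda(r,v)=(r,v)$ for $r\le5$. For $r>5$, use arbitrary labels and put $\omega(r)=0$.

On the two-level tree, let $(\omega(1),\dots,\omega(5))=(v_{i,1},\dots,v_{i,5})$ with $i$ uniform. On the dyadic tree, let these five points be independent and uniform, which is a levelwise design. The probability $\gamma$ that the five points correspond to an equation is $1$ in the first case, and $32K^{-4}\ge k^{-4}$ in the second. In both cases all equations are equally likely.

Put $t=1+\lceil12800\,d^2/N\rceil$ and $q=\lfloor N/(16t)\rfloor$. Since $d^2/N\le8N/L^2+2/N$, we have $t=O(1+N/k^2)$, and $t\le N/16$ once $N$ and $k$ are large. Then $qt^2\ge Nt/32\ge400d^2$. With $T_t$ the Chebyshev polynomial, let

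$$
g(\theta)=T_t\big(2(1-\theta)^q-1\big)=\sum_{j=0}^t\beta_j(1-\theta)^{qj}.
$$

The coefficients alternate in sign, so $\sum|\beta_j|=T_t(3)\le6^t$. Define $u$ by $(1-u)^q=\cos^2(\pi/2t)$. Then $g(u)=-1$ and $u\le q^{-1}\tan^2(\pi/2t)\le4/(qt^2)$. Lemma A.4 provides $\nu_\pm$ with $\delta\le1/20$.

For a cell $x$ containing at least $N/16$ observations, put

$$
\phi_x=\sum_{j=0}^t\beta_j\,\mathbb I\{\text{the first }qj\text{ observations in }x\text{ have last digit }0\}.
$$

This is an unbiased estimator of $g(\theta_x)$, and $|\phi_x|\le6^t$.

Let $\mathcal F$ be the event that exactly one cell of each role is occupied, each by at least $N/16$ observations. Under $P^\circ$, its conditional probability $\alpha$ given $\omega$ is constant, and $\alpha\ge1-8e^{-N/64}\ge1/2$. Set $\Psi=\zeta_i\prod_{x\in A_i}\phi_x$ if $\mathcal F$ occurs and the occupied cells of the first five roles form $A_i$. Otherwise set $\Psi=0$.

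Under $P^\circ$, the selected equation satisfies $\zeta_i=s^{A_i}$. Given $s$, the five variables $s(x)g(\theta_x)$ are independent, with means at least $1-\delta$. Hence

$$
\mathbb E_{P^\circ}\Psi\ge\gamma\alpha(1-\delta)^5\ge\tfrac34\gamma\alpha .
$$

Let $Q\in\mathcal T$. Under $Q'$, the vector $\theta$ is independent of the coarse data, so

$$
\mathbb E_{Q'}\Psi=\gamma\alpha\;\mathbb E\Big[\frac1{32K}\sum_i\zeta_i\prod_{x\in A_i}g(\theta_x)\Big]\le\tfrac12\gamma\alpha .
$$

The inequality follows from Lemma A.3(a), because a multi-affine function on $[-1,1]^{\mathcal V}$ attains its maximum at a vertex.

Finally, $\|Q-Q'\|$ is the distance between the coarse laws of $Q$ and $P^\circ$, so $\|P^\circ-Q'\|\le2\|P^\circ-Q\|$. Since $|\Psi|\le6^{5t}$, it follows that

$$
\|P^\circ-Q\|\ge\gamma\,6^{-5t}/32 .
$$

Lemma A.5 completes the proof. ∎

**Proof of Proposition 5.2.** *A bound for any design.* Assume (A.3) and $N\ge2R$. Put $q=\lfloor N/(2R)\rfloor$ and $g(\theta)=2(1-\theta)^q-1$. Apply Lemma A.4 with $u=1/(d\sqrt q)$. Since $1+g(u)\le2/(qu)$, it gives $\delta\le7d/\sqrt q$.

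Call a family of signs on a set $H$ of cells *admissible* if it equals $s\circ\lambda$, for an assignment $s$ satisfying every equation with $A_i\subset\lambda(H)$. Restrictions of admissible families are admissible. Define

$$
\beta=\max_{z\in\{\pm1\}^{\pi_{m-1}}}\Pr\{z\text{ is admissible on }U\}.
$$

Call a cell *full* if it contains at least $q$ observations. Give it the sign $+1$ if the first $q$ of them have last digit $0$, and $-1$ otherwise. Given $\theta_x$, this sign has mean $g(\theta_x)$. Let $\mathcal A$ be the event that the signs of the full cells are admissible.

Under $P^\circ$, the sign of a full cell $x$ differs from $s(\lambda(x))$ with probability at most $\delta/2$. Therefore $P^\circ(\mathcal A^c)\le R\delta/2$.

Now let $Q$ belong to $\mathcal T$ or be a partitions tree distribution. In either case, its last kernel sends the $i$-th observation in cell $x$ to $Y_i(x)$, where the array $(Y_i(x))$ is independent of the coarse data. Extend its rows arbitrarily to length $N$. Under $Q'$, the first $q$ entries of the rows then define signs for all cells, independently of $\omega$. Some cell of $U$ fails to be full with probability at most $Re^{-N/(8R)}$, so

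$$
Q'(\mathcal A)\le\beta+Re^{-N/(8R)}.
$$

Write $\psi(w)$ for the probability of $\mathcal A$ under this kernel, given coarse data $w$. By the Cauchy–Schwarz inequality,

$$
\sum_w\min\{P^\circ(w),Q(w)\psi(w)\}\le\sum_w\sqrt{Q(w)P^\circ(w)\psi(w)}\le\sqrt{Q'(\mathcal A)} .
$$

Hence $1-\|P^\circ-Q\|\le P^\circ(\mathcal A^c)+\sqrt{Q'(\mathcal A)}$. Using $d=O(1+NR/k)$ and $q\ge N/(4R)$, we obtain

$$
1-\|P^\circ-Q\|\le O\Big(\frac{R^{5/2}\sqrt N}{k}+\frac{R^{3/2}}{\sqrt N}\Big)+\sqrt{\beta+Re^{-N/(8R)}},\tag{A.6}
$$

with an absolute implied constant.

*The two-level tree.* Fix a power of two $t$ and put $R=8t$. On each group of eight roles, use an independent copy of the two-level design from the preceding proof. A sign vector $z$ defines one assignment of the variables for each copy, so Lemma A.3(a) gives $\beta\le(3/4)^t$.

Under (i), the right side of (A.6) has upper limit at most $(3/4)^{t/2}$. Since $t$ is arbitrary, Lemma A.5 proves the claim.

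*The dyadic tree.* We may assume $m\le\lceil\log_2N\rceil$. Otherwise, carry out the construction at depth $\lceil\log_2N\rceil$, where (ii) still holds, and divide the mass equally at all later levels. This preserves Condition 2.1, by Lemma A.1. It also preserves the lower bound, because both classes of competing laws are closed under deletion of the last levels.

Let $R$ be the least power of two not smaller than $7680m^4$, and put $\ell=m-1-\log_2R$. Then (A.3) holds eventually. There are enough roles to index all triples consisting of a *copy* in $\{1,\dots,\ell^2\}$, a *direction* $j\le\ell$, and a *slot* in $\{1,\dots,7680(\ell+1)\}$. For unused roles, put $\omega(r)=0$.

For a vertex $e$ of the hypercube, let $\mathcal V(e)$ be the union of the $A_i$ with $e\in\Gamma_i$. By Lemma A.3(c), it has at most $3840(\ell+1)$ elements. Consider an edge $\{e,e'\}$ in direction $j$, with $e_j=0$. In each copy, attach to it the cells $(r,e)$ whose roles have that copy and that direction. Label these cells so that every variable of $\mathcal V(e)\cup\mathcal V(e')$ occurs. All other labels are arbitrary.

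For each copy, independently choose a uniform vertex $e$. If $r$ has that copy and direction $j$, let $\omega(r)$ be $e$ with its $j$-th digit replaced by $0$. This design is levelwise. In each copy, $U$ contains all cells attached to the edges at the chosen vertex.

Fix a sign vector $z$ and a copy. Call a vertex $e$ *good* if $z$ is admissible on the cells attached to the edges at $e$. A good vertex determines an assignment $s_e$ on $\mathcal V(e)$, which satisfies every equation with $e\in\Gamma_i$. Adjacent good vertices agree on their common variables, since both read them from the same edge.

Put $s(l,v)=s_v(l,v)$ whenever the right side is defined, and $s(l,v)=1$ otherwise. If all vertices of $\Gamma_i$ are good, connectedness shows that $s$ satisfies equation $i$. By Lemma A.3(a), at least $8K$ of the subgraphs must therefore contain a vertex that is not good. By Lemma A.3(c), such vertices form a fraction at least $1/(96(\ell+1))$ of the hypercube. Since the copies are independent,

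$$
\beta\le\Big(1-\frac1{96(\ell+1)}\Big)^{\ell^2}\to0 .
$$

Finally, $R=O(m^4)$. The remaining terms of (A.6) tend to zero, because $m^{10}\sqrt N/k\to0$ and $m=O(\log N)$. Lemma A.5 completes the proof. ∎
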